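# Optimal Time per Operation for Counting Distinct Objects over Sliding Windows of Arbitrary Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Monitoring systems often ask how many distinct objects have been seen since a time that is specified only with the query. We study this problem when object IDs and time-stamps lie in $[1,m]$ and the input does not depend on the algorithm's random choices. We present a one-scan sketch with relative error $\epsilon$ and confidence $1-\delta$ that occupies $O(\epsilon^{-2}\log\frac1\delta\log m+\epsilon^{-1}\log^2 m)$ bits. For $\delta\ge m^{-O(1)}$, after initialization, every update and every query takes $O(1+\log\frac1\epsilon/\log\log m)$ worst-case time on a RAM with $\Theta(\log m)$-bit words. We also prove that, for $\epsilon\ge 1/m$, no algorithm can make both operations asymptotically faster, however much space it uses.

## 1 Introduction

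A router may be asked how many sources have contacted it since an alarm was raised. A traffic monitor may be asked how many vehicles have entered a district since a road was closed. Objects recur, old observations become irrelevant, and the start of the window is not known in advance. A sketch for such tasks must be small. It must also process each arrival before the next one comes, and answer queries without stalling the stream.

Zhang, Zhang, Cheema and Lin [22] gave two sketches for this problem. Their main bound, for the sketch SE-FM, is $O(\epsilon^{-2}\log\frac1\delta\log m)$ words, with operations costing $O(\epsilon^{-2}\log\frac1\delta\log\log m)$ time. Their $k$-skyband sketch lowers the expected query time to $O(\log\frac1\delta(\log\frac1\epsilon+\log\log m))$, but one update may traverse an entire subsketch.

The smallest published space bound that we know of is due to Braverman, Grigorescu, Lang, Woodruff and Zhou [4]. For constant $\delta$ they use
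$$O(\epsilon^{-2}\log m\log\tfrac1\epsilon\log\log m+\epsilon^{-1}\log^2m)$$
bits, and they give a lower bound of $\Omega(\epsilon^{-2}\log m+\epsilon^{-1}\log^2m)$ bits. Their theorem does not bound the running time.

This paper determines the time per operation and attains it in less space than either work. In the model of Section 2.1, our contributions are the following.

1. We give a sketch of $O(\epsilon^{-2}\log\frac1\delta+\epsilon^{-1}\log m)$ words. For $\delta\ge m^{-O(1)}$, its worst-case update and query times are
$$O\Big(1+\frac{\log(1/\epsilon)}{\log\log m}\Big).$$
There is no factor $\log\frac1\delta$, and the time is constant when $\epsilon\ge(\log m)^{-O(1)}$. Smaller $\delta$ costs a factor $O(\log\frac1\delta/\log m)$ in time (Theorem 1).
2. For $\epsilon\ge1/m$, we prove a matching cell-probe lower bound on the larger of the update and query times. It holds for $\delta=1/3$ and unlimited space (Theorem 2).

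For constant $\delta$, our space equals the lower bound of [4]. Wherever that bound applies, a single sketch is therefore optimal in both time and space.

Section 2 fixes the model and reviews earlier techniques. Section 3 maps objects to bins. Section 4 counts recently used bins and assembles the sketch. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Background Information

### 2.1 Problem Statement

A stream $S$ consists of elements $(x,t)$, where $x\in[m]=\{1,\dots,m\}$ is an object ID and the time-stamps $t\in[m]$ are strictly increasing.

**Distinct Counting against Sliding Window (DCSW) [22].** Given $t$, estimate the number $n_{S,t}$ of distinct objects among the elements received so far with time-stamp at least $t$. An answer $A_{S,t}$ is *$\epsilon$-approximate* if $|A_{S,t}-n_{S,t}|\le\epsilon n_{S,t}$.

Throughout, $0<\epsilon\le1/2$ and $0<\delta\le1/3$. The stream and the queries are fixed independently of the algorithm's random choices.

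We use a word RAM with multiplication and division and with word length $w=\Theta(\log m)$, $w\ge\log_2m$. Space includes seeds, tables and workspace. The time to prepare seeds and tables before the stream begins is not charged to any operation.

### 2.2 Related Work

#### 2.2.1 Whole Streams

Sampling objects at geometric rates goes back to Flajolet and Martin [9]. Kane, Nelson and Woodruff [15] count occupied bins with hash functions of limited independence, and obtain optimal space and constant time for constant $\delta$. Lemma 3 follows their approach. Błasiok [3] obtains optimal space for all $\delta$.

Aamand et al. [1] avoid the $\log\frac1\delta$ repetitions by using hash tables of size $m^{\Omega(1)}$, which we cannot afford. Batched hash evaluation was used to speed up streaming algorithms in [2, 14].

#### 2.2.2 Sliding Windows

The randomized waves of Gibbons and Tirthapura [12] use $O(\epsilon^{-2}\log\frac1\delta\log^2m)$ bits and $O(\log\frac1\delta)$ expected time per element.

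We merge adjacent time intervals as in Datar et al. [5]. We store an interval's index in a bin, in place of a time-stamp, as in [4]. We correct a coarse estimate by successively cheaper estimates of differences. That principle underlies multilevel Monte Carlo [13] and the difference estimators of Woodruff and Zhou [21].

#### 2.2.3 Tools

We use Chernoff bounds and the following results.

- **Search trees [19].** A set of at most $s$ word-sized keys can be maintained deterministically in $O(s)$ words, with insertion, deletion, successor, rank and select in $O(1+\log s/\log w)$ time each. "Search tree" always means this structure.
- **Pairwise independence [6].** There is a pairwise independent family from $[m]$ to uniform strings of $\lceil\log_2m\rceil$ bits, with $O(1)$-word descriptions and $O(1)$ evaluation time.
- **Maximal Bernstein inequality [11].** Take independent centered variables, each at most $M$ in absolute value, with total variance at most $V$. The probability that some partial sum has absolute value at least $a$ is at most $2\exp(-a^2/(2V+2Ma/3))$.
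- **Bounded differences [16].** If changing the $i$th of several independent inputs changes a function by at most $\Delta_i$, then the function exceeds its mean by $a$ with probability at most $\exp(-2a^2/\sum_i\Delta_i^2)$.

## 3 Hash-based Bins

### 3.1 The Framework

Until the last step of the proof of Theorem 1, assume that $\delta\ge1/m$. We may also assume that $m$ exceeds a suitable absolute constant.

Let $C_0$ and $C_1$ be sufficiently large integer constants. The absolute constants in our error estimates do not depend on them. Let $b=4^R$ be the least power of $4$ that is at least $C_0/\epsilon$, and put
$$\ell=\lceil\log_2m\rceil,\qquad G=C_1\big(b\lceil\log_2\tfrac1\delta\rceil+\ell\big),\qquad k=bG .$$
Let $\tau$ be the least integer with $\ell^\tau\ge k$. Since $k\le2C_1b^2\ell$, we have $\tau=O(1+\log\frac1\epsilon/\log\log m)$, and also $\tau=O(b)$.

Our targets are $O(k)$ words and $O(\tau)$ time. We assume $10k<m$, since otherwise the list $\mathcal L$ of Section 4.3 holds every object and answers all queries exactly.

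We also put $q=2\lceil10\ell/\log_2\ell\rceil$ and $d=2q$. Then $\ell^q\ge m^{20}$ and $d\le\ell$.

There are $k$ *bins*, arranged in $G$ *groups* of $b$ bins each. An object $x$ is hashed in three steps.

1. A function $\gamma$, defined in Section 3.3, assigns $x$ to a group $i=\gamma(x)$.
2. A pairwise independent function belonging to group $i$ maps $x$ to $\ell$ bits. The position of the first $1$ is the *level* of $x$, so level $j\in[\ell]$ has probability $2^{-j}$. If there is no $1$, then $x$ has no level.
3. A function from Lemma 1, also belonging to group $i$, assigns $x$ to one of the $b$ bins of the group.

All these functions are chosen independently. For a set $X$ of objects, $Z_j(X)$ denotes the number of bins that receive a level-$j$ object of $X$. Put $f(y)=1-e^{-y}$. We will show that $Z_j(X)/k$ is close to $f(|X|/(2^jk))$.

### 3.2 Hashing in Batches

The next lemma combines inversive generators [8], the small-bias method [18] and Montgomery's simultaneous inversion [17].

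**Lemma 1.** *For $2\le T\le k^2$, there is a random function $h:[m]\to\mathbb Z_T$, described by $O(\tau)$ words, with the following properties.*

*(a) Let $\varphi$ depend on the hash values of at most $d$ fixed objects, with $|\varphi|\le1$. Then $\mathbb E\varphi$ is within $k^{-2d}$ of its value under a fully random function.*

*(b) Any $\ell$ evaluations, possibly with different seeds, take $O(\tau\ell)$ time and $O(\ell)$ words of workspace.*

**Proof.** Fix a prime $p\in[\ell^{8d},2\ell^{8d}]$. Since $\log p=O(\ell)$, addition and multiplication in $\mathbb F_p$ take constant time. Identify $\mathbb F_p$ with $\{0,\dots,p-1\}$ and set $0^{-1}=0$. For independent uniform $\alpha_i,\beta_i\in\mathbb F_p$, define
$$h(x)=\sum_{i=1}^{\tau}\big(\beta_i(x+\alpha_i)^{-1}\bmod p\big)\bmod T .$$

*Proof of (b).* To invert $\ell$ nonzero field elements, compute their prefix products and invert the last product by exponentiation, in $O(\ell)$ time. A backward pass then recovers all the inverses. Do this once for each of the $\tau$ summands.

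*Proof of (a).* Write $e(y)=\exp(2\pi\sqrt{-1}\,y)$. Fix distinct objects $x_1,\dots,x_s$, where $1\le s\le d$, and nonzero $\xi_1,\dots,\xi_s\in\mathbb Z_T$. Expand the function $\chi_a(u)=e(\xi_au/T)$, $0\le u<p$, as $\sum_{c\in\mathbb F_p}\hat\chi_a(c)e(cu/p)$. Summing a geometric series gives
$$|\hat\chi_a(c)|\le\min\Big\{1,\frac1{2p\,\|\xi_a/T-c/p\|}\Big\},$$
where $\|\cdot\|$ is the distance to the nearest integer. Hence $|\hat\chi_a(0)|\le T/p$ and $\sum_c|\hat\chi_a(c)|\le3+\ln p\le\ell^2$.

Consider one summand, with seed $(\alpha,\beta)$. Averaging over $\beta$ gives
$$\mathbb E\prod_a\chi_a\big(\beta(x_a+\alpha)^{-1}\big)=\sum_{c\in\mathbb F_p^s}\Big(\prod_a\hat\chi_a(c_a)\Big)\Pr_\alpha\Big[\sum_ac_a(x_a+\alpha)^{-1}=0\Big].$$
For $c\ne0$, the rational function $\sum_ac_a/(x_a+\alpha)$ is nonzero, because the points $-x_a$ are distinct. Its numerator has degree less than $s$. Allowing also for the $s$ values $\alpha=-x_a$, the probability is at most $2d/p$. The whole expression is therefore at most $T/p+2d\ell^{2d}/p\le\ell^{-4d}$ in absolute value.

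The $\tau$ summands are independent. So every nontrivial Fourier coefficient of the joint distribution of at most $d$ values of $h$ is at most $\ell^{-4d\tau}\le k^{-4d}$ in absolute value. By Fourier inversion, each of the at most $k^{2d}$ outcomes has probability within $k^{-4d}$ of uniform. Summing over the outcomes proves (a). ∎

### 3.3 Balancing the Groups

If $G\ge\ell^7$, let $\gamma$ be a function from Lemma 1 with $T=G$.

If $G<\ell^7$, we add a table of random values, in the spirit of [7]. Take $h$ from Lemma 1 with $T=k\lceil\sqrt\ell\rceil$, take a uniformly random table $\Pi:\mathbb Z_T\to[G]$, and set $\gamma(x)=\Pi(h(x))$. The table occupies $O(k\sqrt\ell\log\ell)$ bits, which is $O(k)$ words.

Let $X$ be a set of $D$ objects, of which $D_i$ fall in group $i$. Put $y_i=D_iG/D-1$, so that $\sum_iy_i=0$. We measure imbalance by
$$\Psi=\sum_i\psi(y_i),\qquad\psi(y)=\min\{y^2,|y|\}.$$
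The function $\psi$ is $2$-Lipschitz.

**Lemma 2.** *If $D\ge k$ and $\eta\ge1/b$, then $\Pr[\Psi>7\eta G]\le e^{-\eta G/24}+m^{-4}$.*

**Proof.** *Case 1: $G\ge\ell^7$.* Let $W=\sum_{x\ne x'}(\mathbf 1[\gamma(x)=\gamma(x')]-1/G)$, summed over ordered pairs from $X$. Then
$$\Psi\le\sum_iy_i^2\le(G/D)^2(D+W).$$
Since $D\le D^2/k$, the inequality $W\le D^2/k$ implies $\Psi\le2G/b$.

Expand $\mathbb EW^q$, first for a fully random $\gamma$. Each term corresponds to a multigraph with $q$ edges and no isolated vertices. The term vanishes if some vertex has degree one, so we may suppose that there are $v\le q$ vertices.

Define the rank of an edge set as the size of a spanning forest. The whole multigraph has rank at least $v/2$. When the product is multiplied out, an edge subset $F$ contributes $G^{-\operatorname{rank}(F)-(q-|F|)}\le G^{-v/2}$ in absolute value. The term is thus at most $2^qG^{-v/2}$. There are at most $D^vq^{2q}$ terms with $v$ vertices, so
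$$\mathbb EW^q\le(4q^2D/\sqrt G)^q .$$

For the actual $\gamma$, Lemma 1 adds at most $D^{2q}k^{-2d}$ to this bound. As $q$ is even, Markov's inequality gives
$$\Pr[W>D^2/k]\le(4q^2/\sqrt G)^q+k^{-3q}\le2\ell^{-q}\le m^{-4}.$$

*Case 2: $G<\ell^7$.* Put $\bar D=D/G\ge b$. For $x\in X$, let
$$Y_x=\min\big\{1,\ |\{x'\in X:x'<x,\ h(x')=h(x)\}|/\bar D\big\}.$$
We bound $\sum_xY_x$ by the method of symmetric polynomials [20].

For distinct $x_1,\dots,x_q$ and any choices $x'_a<x_a$, the edges $\{x_a,x'_a\}$ form a forest. All $q$ pairs therefore collide with probability at most $T^{-q}+k^{-2d}\le2T^{-q}$. Summing over the choices gives $\mathbb E\prod_aY_{x_a}\le2(G/T)^q$.

Suppose that $\sum_xY_x>D/b$. We have $D/b\ge2q$ and $Y_x\le1$. Choosing indices one at a time shows that the sum of $\prod_aY_{x_a}$ over ordered tuples of distinct objects is at least $(D/2b)^q$. By Markov's inequality, this happens with probability at most
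$$2(2k/T)^q\le2\ell^{-q/4}\le m^{-4}.$$

Now fix $h$ with $\sum_xY_x\le D/b$. Set aside the objects with $Y_x=1$, of which there are at most $D/b$. Let $n_v$ be the number of remaining objects with hash value $v$, and put $\omega_v=n_v/\bar D$. We have $\sum_vn_v(n_v-1)/2\le\bar DD/b$ and $D\le\bar DD/b$. Consequently
$$\sum_v\omega_v^2\le3G/b,\qquad G(1-1/b)\le\sum_v\omega_v\le G .$$

Let $V_i=\sum_{v:\Pi(v)=i}\omega_v$. Its mean lies in $[1-1/b,1]$ and its variance is at most $3/b$. So $\Psi'=\sum_i\psi(V_i-1)$ has mean at most $4G/b$. Changing $\Pi(v)$ changes $\Psi'$ by at most $4\omega_v$. By bounded differences,
$$\Pr[\Psi'>4G/b+\eta G]\le e^{-\eta^2k/24}\le e^{-\eta G/24}.$$
Restoring the objects set aside gives $\Psi\le\Psi'+2G/b$, and the lemma follows. ∎

### 3.4 Counting Occupied Bins

**Lemma 3.** *Fix $\gamma$, a level $j$, and a group $i$ with $\nu=D_i/(2^jb)\le8$. Let $F_i$ be the fraction of the group's bins that receive a level-$j$ object of $X$. Then $\mathbb EF_i=f(\nu)+O(1/b)$ and $\operatorname{Var}F_i=O(1/b)$.*

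**Proof.** The number $N$ of level-$j$ objects in the group has mean $\nu b$ and variance at most $8b$. By Chebyshev's inequality, $\Pr[N>16b]\le1/b$. Condition on a level function with $N\le16b$.

Let $A$ be a set of one or two bins. The probability that $A$ stays empty lies between the inclusion–exclusion sums truncated at orders $d-1$ and $d$. These sums have at most $(N+1)^d\le k^d$ terms. By Lemma 1, each sum is within $k^{-d}$ of its fully random value. Under full randomness, the two sums differ by at most
$$\binom Nd(2/b)^d\le(32e/d)^d\le\ell^{-q}.$$
Hence $A$ stays empty with probability $(1-|A|/b)^N+O(1/b)=e^{-|A|N/b}+O(1/b)$.

It follows that the conditional first and second moments of $1-F_i$ are $e^{-N/b}+O(1/b)$ and $e^{-2N/b}+O(1/b)$. So $F_i-f(N/b)$ has conditional mean $O(1/b)$ and conditional mean square $O(1/b)$.

Finally, average over the level function. We have $\mathbb E(N/b)=\nu$ and $\mathbb E(N/b-\nu)^2\le8/b$, and $|f'|,|f''|\le1$ on $[0,\infty)$. Taylor's theorem gives both claims. ∎

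**Lemma 4.** *There are absolute constants $a_0,a_1>0$ with the following property. If $|X|\ge k$, $\mu=|X|/(2^jk)\le4$ and $\eta\ge1/b$, then*
$$\Pr\big[\,|Z_j(X)/k-f(\mu)|>a_1\eta\,\big]\le3e^{-a_0\eta G}+m^{-4}.$$

**Proof.** By Lemma 2, we may fix $\gamma$ with $\Psi\le7\eta G$. The variables $F_i\in[0,1]$ are then independent, and their average is $Z_j(X)/k$.

At most $\Psi$ groups have $y_i>1$. Lemma 3 applies to all the others, with $\nu=\mu(1+y_i)$. For every $y\ge-1$,
$$f(\mu(1+y))=f(\mu)+\mu f'(\mu)y+O(\psi(y)).$$
The linear terms cancel on summing, because $\sum_iy_i=0$. Therefore
$$\Big|\sum_i\mathbb EF_i-Gf(\mu)\Big|=O(\eta G),\qquad\sum_i\operatorname{Var}F_i=O(\eta G).$$
Apply Bernstein's inequality with deviation $\eta G$. ∎

## 4 Multi-resolution Technique

### 4.1 Outline

Each level receives a sequence of time-stamped bin updates. For a set $A$ of bins, let $Z_A(t)$ count the bins of $A$ whose latest update has time-stamp at least $t$. Set $Z_A(\infty)=0$, and write $Z(t)$ when $A$ consists of all $k$ bins.

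We need $Z(t)$ to within $O(G)$, and we can spend only $O(1)$ bits per bin on average. We therefore record a coarse age for every bin, and finer ages for smaller and smaller random subsets.

The permitted error also allows us to work on slightly outdated data. A query reads a precomputed snapshot while the next snapshot is built in the background.

### 4.2 Space Minimization

We begin with a single resolution. Given a set of time-stamps called *checkpoints*, let $c(t)$ be the least checkpoint that is at least $t$, or $\infty$ if there is none.

**Lemma 5.** *Let $U$ be a set of $u$ bins with two designated subsets, whose membership can be tested in constant time. Let $2\le B\le u$. A deterministic histogram can maintain $O(B)$ checkpoints so that:*

*(a) $Z_U(t)-Z_U(c(t))\le\lceil u/B\rceil$ for every $t$;*

*(b) the values $Z_A(c)$, for all checkpoints $c$ and for $A$ equal to $U$ or a designated subset, can be listed in $O(B)$ time;*

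*(c) the space is $O(u\log B)$ bits plus $O(B)$ words, and any $a$ consecutive updates take $O(a+B)$ time.*

**Proof.** Put $\kappa=\lceil u/B\rceil$. A *block* consists of the bins whose latest update is at or after one checkpoint and before the next, if there is a next. For each block we store its size and the sizes of its intersections with the two subsets. Suffix sums then give (b).

Divide the updates into phases of $u$ updates. Within a phase, updates number $1,\kappa+1,2\kappa+1,\dots$ each open a new block, using their own time-stamp as its checkpoint. An updated bin moves to the last block.

At the end of a phase, scan the blocks in order and greedily merge neighbors as long as the merged size is at most $\kappa$. A block gains bins only during the $\kappa$ updates starting with its opening, or through such a merge. So no block ever exceeds $\kappa$ bins, which proves (a).

After merging, any two adjacent blocks together contain more than $\kappa$ bins. Thus at most $2B+1$ blocks remain, and there are never more than $3B+1$.

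Each bin stores the index of its block, or $0$ if it has never been updated. It also stores the parity of the phase in which this label was written. A merge produces a table that translates the previous phase's indices into current ones. The $i$th update of each phase also rewrites the label of the $i$th bin. Hence no label is more than one phase old, and a bin's block is found in constant time.

Each update takes constant time. A merge takes $O(B)$ time and occurs once every $u\ge B$ updates. This proves (c). ∎

Independently give each bin color $r\in[R]$ with probability $2^{-r}$, leaving it uncolored with the remaining probability. The coloring is shared by all levels and is independent of the hash functions. Let $A_r$ be the set of bins of color $r$. Let $A_0$ be the set of all bins, and let $A_{R+1}=\emptyset$.

We say that *overflow* occurs if $|A_r|>2k2^{-r}$ for some $r\in[R]$. Its probability is at most $Re^{-G/3}\le m^{-4}$. On overflow the algorithm answers $0$ to all queries.

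Each level keeps histograms $H_0,\dots,H_R$. Histogram $H_r$ covers $A_r\cup A_{r+1}$, has designated subsets $A_r$ and $A_{r+1}$, and uses $B=16\cdot4^r$. For $r\ge1$, we pad it with unused bins to $u=3k2^{-r}$. Since $k8^{-r}\ge G/\sqrt b\ge16$, we have $B\le u$, and the bound in Lemma 5(a) is at most $k8^{-r}/4$.

Each bin belongs to at most three histograms. The histograms of one level occupy $\sum_rO(k2^{-r}(r+1))=O(k)$ bits plus $\sum_rO(4^r)=O(b)$ words.

Write $c_r=c_r(t)$ for the checkpoint $c(t)$ of $H_r$. Our estimator is
$$\hat Z(t)=Z_{A_0}(c_0)+\sum_{r=1}^R2^r\big(Z_{A_r}(c_r)-Z_{A_r}(c_{r-1})\big).\tag{1}$$
The value $Z_{A_r}(c_r)$ comes from $H_r$, and $Z_{A_r}(c_{r-1})$ comes from $H_{r-1}$.

**Lemma 6.** *Fix a sequence of bin updates and a time $t$. The probability that there is no overflow and $|\hat Z(t)-Z(t)|>12G$ is at most $e^{-G/(9b)}$.*

**Proof.** List the bins counted by $Z(t)$ as $z_1,z_2,\dots$, in increasing order of their latest update. This list does not depend on the coloring. Let $g_r$ be the number of listed bins whose latest update precedes $c_r$. These bins form a prefix of the list. For $0\le g\le Z(t)$, put
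$$M_r(g)=\sum_{a\le g}\big(2^r\mathbf 1[z_a\in A_r]-1\big).$$
The $r$th summand of (1) equals $g_{r-1}-g_r+M_r(g_{r-1})-M_r(g_r)$. Telescoping gives
$$\hat Z(t)-Z(t)=-g_R+\sum_{r=1}^R\big(M_r(g_{r-1})-M_r(g_r)\big).\tag{2}$$
The checkpoints depend on the coloring. We therefore bound the $g_r$ first, and then bound $M_r$ uniformly over the possible arguments.

Clearly $g_0\le k$. For $r\ge1$, Lemma 5(a) shows that the first $g_r$ listed bins include at most $k8^{-r}/4$ bins of color $r$. If $g_r>k4^{-r}$, the same is true of the first $k4^{-r}$ listed bins. This is a fixed set, in which the expected number of bins of color $r$ is $k8^{-r}\ge2^rG/b$. By a Chernoff bound, this event has probability at most $\exp(-2^rG/(4b))$.

Next consider the first $k4^{1-r}$ increments of $M_r$, or all of them if there are fewer. They are independent, centered and bounded by $2^r$. Their total variance is at most $4k2^{-r}$. For $a=G2^{-r/4}$ we have $2^ra\le k2^{-r}$, because $k=4^RG$. The maximal Bernstein inequality gives
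$$\Pr\Big[\max_{g\le k4^{1-r}}|M_r(g)|\ge G2^{-r/4}\Big]\le2\exp\big(-2^{r/2}G/(9b)\big).$$

Since $G/b\ge C_1$, all these probabilities sum to at most $e^{-G/(9b)}$. If none of the events occurs, then $g_r\le k4^{-r}$ for all $r$, and in particular $g_R\le G$. Equation (2) then gives an error of at most $G+2G\sum_{r\ge1}2^{-r/4}<12G$. ∎

### 4.3 Sketch Maintenance

**Small windows.** As in [22], a list $\mathcal L$ holds the most recently seen distinct objects with their latest time-stamps. Its capacity is $10k$. We store it in two search trees, one ordered by ID and one by time-stamp.

**Hashing.** Elements are collected in batches of $\ell$. A batch is hashed during the next $\ell$ arrivals, using Lemma 1(b) first for the groups and then for the bins. Each element is forwarded to its level exactly $2\ell$ arrivals after its own.

**Snapshots.** Each level collects its updates in batches of $b$. A *job* feeds one batch to the histograms and then computes a *snapshot* with two parts.

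- The first part is the step function $\hat Z$. Its breakpoints are the checkpoints of all the histograms, and they are kept in a search tree. The value $\hat Z(t)$ is the one stored at the least breakpoint that is at least $t$, or $0$ if there is none.
- The second part is a threshold $\theta$. It is the largest checkpoint $c$ of $H_0$ with $Z(c)\ge k/2$, or $0$ if there is none.

By Lemma 5(a) for $H_0$,
$$t\le\theta\ \Rightarrow\ Z(t)\ge k/2,\qquad t>\theta\ \Rightarrow\ Z(t)<9k/16.\tag{3}$$

A job runs during the next $b$ updates of its own level, after which its snapshot is *published*. Initially each level has the snapshot of the empty sequence. The published thresholds are kept as pairs $(\theta_j,j)$ in a further search tree $\mathcal T$.

**Algorithm 1: Processing an element $(x,t)$**

1. Insert or refresh $x$ in $\mathcal L$. If the capacity is exceeded, remove the oldest object.
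2. Buffer $(x,t)$ for hashing, and perform $O(\tau)$ steps of hashing on the previous batch.
3. Take the element that arrived $2\ell$ arrivals earlier. Stop if it does not exist or has no level.
4. Append its bin and time-stamp to the buffer of its level $j$. Perform $O(\tau)$ steps of the job of level $j$.
5. If that buffer now holds $b$ updates, publish the finished snapshot, update $\mathcal T$, and start a job on the new batch.

**Lemma 7.** *Algorithm 1 uses $O(k)$ words and $O(\tau)$ worst-case time. A published snapshot describes a prefix of the updates forwarded to its level that omits at most $2b$ of them. This prefix does not depend on the coloring.*

**Proof.** Every search tree has $O(k)$ keys, so each tree operation costs $O(\tau)$. Hashing a batch costs $O(\tau\ell)$ and is spread over $\ell$ arrivals.

By Lemma 5, feeding a batch to the histograms costs $O(b+\sum_r4^r)=O(b)$. Regroup (1) as a sum of $R+1$ step functions, where the $r$th depends only on $H_r$ and has $O(4^r)$ steps. Adding these functions in increasing order of $r$, by merging sorted lists, costs $O(b)$. Building the search tree costs $O(\tau b)$, and so does clearing an older one.

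Thus each job finishes within $b$ updates of its level. Two snapshot areas are used alternately, so publication only switches a pointer. The statements about the prefix follow from this schedule.

The $\ell$ levels occupy $O(k\ell)$ bits plus $O(b\ell)$ words, which is $O(k)$ words. The seeds take $O(G\tau)=O(k)$ words. The list $\mathcal L$, the table $\Pi$ and the hashing buffers also take $O(k)$ words. So does a shared table that gives each bin's color and its positions in the histograms. ∎

### 4.4 Query Algorithm

We precompute a table of $k$ integers, where $\Lambda[z]$ is within $1$ of $-k\ln(1-z/k)$ for $0\le z<k$.

**Algorithm 2: Approximating $n_{S,t}$**

1. If fewer than $10k$ time-stamps in $\mathcal L$ are at least $t$, return their number.
2. Use a rank query in $\mathcal T$ to compute $J=|\{j:\theta_j\ge t\}|$.
3. Read the integer $z=\hat Z(t)$ from the published snapshot of level $J$.
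4. Return $2^J\Lambda[z]$. If $J=0$ or $z\notin[0,k)$, return $0$ instead.

**Theorem 1.** *In the model of Section 2.1, there is a one-scan sketch of*
$$O\big(\epsilon^{-2}\log\tfrac1\delta\log m+\epsilon^{-1}\log^2m\big)$$
*bits whose answer to each DCSW query is $\epsilon$-approximate with probability at least $1-\delta$. Its worst-case update and query times are*
$$O\Big(\Big(1+\frac{\log(1/\epsilon)}{\log\log m}\Big)\Big(1+\frac{\log(1/\delta)}{\log m}\Big)\Big).$$

**Proof.** First suppose that $\delta\ge1/m$. Algorithm 2 performs $O(1)$ tree operations, so the space and time bounds follow from Lemma 7. An answer from step 1 is exact, so assume that $n_{S,t}\ge10k$.

Let $X$ be the set of objects in the window when the last $2\ell$ elements are left out. This set is not random, and $|X|\ge n_{S,t}-2\ell\ge8k$. Let $Z'_j$ be the true value of $Z(t)$ for the prefix described by the snapshot of level $j$. By Lemma 7,
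$$Z_j(X)-2b\le Z'_j\le Z_j(X).\tag{4}$$
Note that $2b\le G\le k/100$. Put $\mu_j=|X|/(2^jk)$, and choose $j_0$ with $2\le\mu_{j_0}<4$. Then $1\le j_0\le\ell-3$.

*Choice of the level.* We apply Lemma 4 with $\eta=1/(100a_1)$. Since $G\ge C_1\ell$, each application fails with probability at most $2m^{-4}$.

- For $j\le j_0$, apply it to a fixed subset of $X$ of size $2^{j+1}k$. Since $f(2)>0.86$, we get $Z_j(X)\ge0.85k$. By (3) and (4), $\theta_j\ge t$.
- For $j\ge j_0+4$, apply it to $X$. Since $\mu_j<1/4$, we get $Z_j(X)\le0.26k$. By (3) and (4), $\theta_j<t$.

Hence $j_0\le J\le j_0+3$ and $1/4\le\mu_J<4$, except with probability $2\ell m^{-4}$.

*Accuracy.* For each of these four levels, apply Lemma 4 with $\eta=1/b$. Then condition on the hash functions and apply Lemma 6 to the level's published prefix. Including overflow and the choice of level, the total failure probability is at most
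$$12e^{-a_0G/b}+4e^{-G/(9b)}+(2\ell+5)m^{-4}\le\delta,$$
because $G/b\ge C_1\log_2\frac1\delta$ and $\delta\ge1/m$.

If nothing fails, (4) gives
$$|z/k-f(\mu_J)|\le(a_1+13)/b.$$
For large $C_0$, both $z/k$ and $f(\mu_J)$ lie in $[0,0.99]$. On this interval the derivative of $f^{-1}$ is at most $100$. Since $2^Jk\le4|X|$,
$$\big|2^J\Lambda[z]-|X|\big|\le4|X|\Big(\frac{100(a_1+13)}b+\frac1k\Big).$$
Also $0\le n_{S,t}-|X|\le2\ell\le n_{S,t}/b$. The relative error is thus $O(1/b)$, which is at most $\epsilon$ for large $C_0$.

*Smaller $\delta$.* If $\delta<1/m$, run $s$ independent copies with failure probability $1/m$ each, and return their median by linear-time selection. The median fails with probability at most $2^sm^{-s/2}$, so $s=O(\log\frac1\delta/\log m)$ suffices. Each copy uses $O(\epsilon^{-2}\log^2m)$ bits and $O(\tau)$ time, which gives the stated bounds. ∎

A stream gives rise to at most $m^2$ pairs of a current time and a window start. Taking $\delta=m^{-3}$ therefore makes all answers at all times correct simultaneously, with probability at least $1-1/m$. This uses $O(\epsilon^{-2}\log^2m)$ bits and leaves the time per operation unchanged.

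## 5 Time Lower Bound

In the cell-probe model, only accesses to $w$-bit memory cells with $O(w)$-bit addresses are charged. Lower bounds in this model apply to the word RAM. We adapt the chronogram argument of Fredman and Saks [10].

**Theorem 2.** *Let $1/m\le\epsilon\le1/2$. Suppose that an algorithm makes at most $t_u\ge1$ probes per update and at most $t_q$ probes per query, and that each answer is $\epsilon$-approximate with probability at least $2/3$. Then, regardless of its space,*
$$t_q=\Omega\Big(\frac{\log(1/\epsilon)}{\log(wt_u)}\Big),\qquad\max\{t_u,t_q\}=\Omega\Big(1+\frac{\log(1/\epsilon)}{\log\log m}\Big).$$

**Proof.** Let $\lambda=Cwt_u$ for a large integer constant $C$. Let $L$ be the largest integer such that $N=\lambda^{L+1}\le1/(3\epsilon)$. If $L<1$, the first bound asserts only that a query needs a probe. So assume $L\ge1$, and note that $L<\lambda$.

*The stream.* Present the objects $1,\dots,N$ at times $1,\dots,N$. Then run epochs $i=L,L-1,\dots,1$ at consecutive later times. Epoch $i$ consists of $s_i=\lambda^i$ updates, each governed by a fresh random bit. For $0\le a<s_i$, update $a$ presents object $aN/s_i+i$ if its bit is $1$, and object $N$ otherwise.

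The objects $aN/s_i+i$ are less than $N$ and are all distinct, since $\lambda$ divides $N/s_i$. The stream has at most $2N\le m$ elements.

*The query.* Choose $t$ uniformly among the multiples of $\lambda$ in $[N]$. Let $P_i(a)$ be the sum of the first $a$ bits of epoch $i$. Then
$$n_{S,t}=N-t+1+\sum_{i=1}^LP_i\big(\lceil ts_i/N\rceil\big).\tag{5}$$
For each $i$, the index $\lceil ts_i/N\rceil$ is uniform in $[s_i]$. Since $\epsilon n_{S,t}\le1/3$, rounding an $\epsilon$-approximate answer gives $n_{S,t}$ exactly.

*One epoch.* Let $\rho_i$ be the probability that the query reads a cell last written in epoch $i$. Then $\sum_i\rho_i\le t_q$. Suppose that $\rho_i\le1/15$ for some $i$.

Give a decoder the algorithm's random choices and the bits of all other epochs. Also give it a message listing the addresses and final contents of the cells written after epoch $i$. There are at most $2\lambda^{i-1}t_u$ such cells, so for large $C$ the message has at most $s_i/100$ bits.

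The decoder reconstructs the memory as it was before epoch $i$, overwrites it with the message, and runs the query. This simulation is faithful unless the real query reads a cell last written in epoch $i$. By (5), the decoder predicts $P_i(a)\bmod2$, for a uniform index $a$, with error probability at most $1/3+1/15=2/5$.

These $s_i$ parities are independent uniform bits, and they are independent of the decoder's information apart from the message. Their entropy given all of its information is therefore at least $0.99s_i$. On the other hand, subadditivity, Fano's inequality and concavity bound this entropy by $s_iH(2/5)<0.98s_i$, where $H$ is the binary entropy function. This is a contradiction.

Hence $t_q\ge L/15$, which proves the first bound. If $t_u\le w$, then $\log(wt_u)=O(\log\log m)$ and the second bound follows. If $t_u>w$, then $t_u>\log_2\frac1\epsilon$, and it follows again. ∎

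## 6 Conclusions

For $1/m\le\epsilon\le1/2$ and $m^{-O(1)}\le\delta\le1/3$, the worst-case time per operation for DCSW in the model of Section 2.1 is
$$\Theta\Big(1+\frac{\log(1/\epsilon)}{\log\log m}\Big).$$
It is attained with $O(\epsilon^{-2}\log\frac1\delta\log m+\epsilon^{-1}\log^2m)$ bits.

The lower bound concerns the slower of the two operations, and it uses query-specified windows with few distinct objects. It does not exclude faster updates at the price of slower queries, or faster algorithms for one fixed window length. Our constants are large, and we have not evaluated the sketch experimentally.
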